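# A Proof without Duality of Feasibility, Accuracy and Irredundancy for an Outer Approximation Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the minimization of a continuous quasi-concave function over a compact set defined by finitely many differentiable convex constraints with a Slater point. Yamada and Tanaka gave a supporting hyperplane algorithm for this problem, with cuts normal to extreme directions of the normal cone. They proved that (1) it stops at a feasible point, (2) the value at that point is within a prescribed positive tolerance of the optimum, and (3) no cut ever becomes redundant. We give a short, self-contained proof of this theorem. For (3), which is the main part, one affine combination of feasible points violates a given cut and satisfies all the other constraints. Neither Farkas' lemma nor a separation theorem is used.

**Key words:** Concave programming problem, Extreme direction, Outer approximation method, Redundant constraint, Supporting hyperplane method

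## 1. Introduction

An outer approximation method replaces a convex feasible set by a decreasing sequence of polytopes. Such methods go back to the cutting plane method of Cheney and Goldstein [2] and Kelley [4], and to the supporting hyperplane method of Veinott [7]. Serrano, Schwarz and Gleixner [6] showed that the latter is the former applied to the gauge function of the feasible set. For polyhedra, the selection of facet-defining cuts has been studied by Conforti and Wolsey [3] and by Brandenberg and Stursberg [1].

For quasi-concave minimization over a compact set with differentiable convex constraints and a Slater point, Yamada and Tanaka [8] obtained an algorithm with three guarantees: the output is feasible (I), its error is below a given positive tolerance (II), and every cut remains essential at all later steps (III). Our aim is to simplify the proof of their result, and above all that of III ([8, Theorem 4.3]). The algorithm and the result are theirs. What we contribute is a direct argument for III, which uses only the definition of an extreme direction and the evaluation of affine functions at one point.

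Section 2 states the algorithm and the theorem. Section 3 describes what the earlier proof depends on and credits the ideas we borrow. Section 4 gives the complete proof, first for I and II and then for III.

We write $\operatorname{int}D$ and $\operatorname{bd}D$ for the interior and boundary of $D\subset R^n$, and $\|\cdot\|$ for the Euclidean norm. The normal cone to a convex set $D$ at $y\in D$ is

$$N_D(y):=\{a\in R^n:\langle a,x-y\rangle\le 0\ \text{ for all }x\in D\}.$$

A nonzero $a\in N_D(y)$ is an *extreme direction* if $a=b+b'$ with $b,b'\in N_D(y)$ forces $b$ and $b'$ to be nonnegative multiples of $a$. This property is unchanged by positive scaling of $a$.

## 2. The outer approximation algorithm and its guarantees

The problem is

$$(P)\qquad \text{Minimize } f(x)\quad\text{subject to } x\in D:=\{x\in R^n: g_i(x)\le 0,\ i=1,\dots,m\}.$$

We assume throughout that $f:R^n\to R$ is continuous and quasi-concave, that each $g_i:R^n\to R$ is convex and differentiable, and that $D$ is compact. We put $g:=\max_i g_i$ and assume that a point $\hat x$ with $g(\hat x)<0$ is given, so that $\hat x\in\operatorname{int}D$. Let $f_{\rm opt}$ be the optimal value.

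**ALGORITHM**

**Step 0.** Take $\varepsilon>0$ and a polytope $S_1\supset D$, described by finitely many nonconstant affine inequalities. Go to step 1.

**Step k.**

(i) Find a minimizer $v^k$ of $f$ over $S_k$. If $v^k\in D$, stop and return $v^k$.

(ii) Find $\lambda_k$ with $0<\lambda_k<1$ such that $y^k:=(1-\lambda_k)v^k+\lambda_k\hat x\in\operatorname{bd}D$. Put $M_k:=\min_{j\le k}f(y^j)$.

(iii) **(NSC)** If $M_k-f(v^k)<\varepsilon$, stop and return a point $y^j$, $j\le k$, with $f(y^j)=M_k$.

(iv) Choose a nonzero $a^k\in N_D(y^k)$, put
$$h_k(x):=\langle a^k,x-y^k\rangle,\qquad S_{k+1}:=S_k\cap\{x:h_k(x)\le0\},$$
and go to step $k+1$.

By construction $D\subset S_k$ for all $k$. Quasi-concavity allows $v^k$ to be taken among the vertices of $S_k$, but it plays no part in the proofs.

For $y\in\operatorname{bd}D$, the set $L(y):=\{i:g_i(y)=0\}$ is nonempty. For $i\in L(y)$, convexity gives $\langle\nabla g_i(y),x-y\rangle\le g_i(x)$ for all $x$. Hence

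$$\nabla g_i(y)\in N_D(y)\quad\text{and}\quad\langle\nabla g_i(y),y-\hat x\rangle\ge -g_i(\hat x)>0. \tag{1}$$

In particular, step (iv) can always be carried out. The rule proposed in [8] takes for $a^k$ a solution of

$$(E_k)\qquad \text{Minimize }\langle c,v^k-y^k\rangle\quad\text{over }c\in\Big\{\frac{\nabla g_i(y^k)}{\|\nabla g_i(y^k)\|}: i\in L(y^k)\Big\}.$$

For $k>k_0$, the cut $h_{k_0}(x)\le0$ is *essential* for $S_k$ if some point of $S_1$ violates it and satisfies $h_j(x)\le0$ for all $j<k$, $j\ne k_0$. Otherwise the cut is *redundant*.

**THEOREM 2.1** (Yamada and Tanaka [8]). *Under the assumptions above, the following hold.*

(a) *For any choice of the $a^k$ in step* (iv), *the algorithm stops after finitely many steps and returns a point $\hat y\in D$ with $f(\hat y)-f_{\rm opt}<\varepsilon$.*

(b) *If $a^{k_0}$ is an extreme direction of $N_D(y^{k_0})$, then $h_{k_0}(x)\le0$ is essential for every $S_k$ with $k>k_0$ that is constructed, whether or not* (NSC) *is used.*

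(c) *Every solution of $(E_k)$ is an extreme direction of $N_D(y^k)$.*

*Thus the algorithm with the rule $(E_k)$ has the properties* I, II *and* III *simultaneously.*

## 3. Points to be simplified

The three parts of Theorem 2.1 are established in [8] as follows.

Part (a) is derived from a convergence theorem for outer approximation, quoted from earlier work, and from a subsequence argument. We prove it directly from one inequality. The reasoning is Kelley's compactness argument [4], with cuts normalized at an interior point as in [6], and we claim no novelty for it.

Part (b) is proved by contradiction. One restricts to the constraints active at $y^{k_0}$ and passes to polar cones, in order to write $a^{k_0}$ as a nonnegative combination of their normals. One then shows that these normals are subgradients of $g$ at $y^{k_0}$ and are not parallel to $a^{k_0}$. This can be condensed to a few lines by quoting the affine form of Farkas' lemma (see [5, Chapter 7]), or by separating an extreme point of the polar set from the convex hull of other points. In each version, however, the existence of a point that certifies essentiality comes from a duality theorem.

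We construct that point instead. The construction treats active and inactive constraints alike, and it needs no multipliers, projections or limits. It adapts the familiar way of finding a relative interior point of a polyhedron, in which one picks a point for each inequality and averages (see [5, Chapter 8]). Here the weights are reciprocal slacks, and the average is then pushed across the cut.

Part (c) rests on the representation of $N_D(y^k)$ as the cone generated by the active gradients, which is another instance of duality, and on a computation with two generators. Like [8], we use the strict convexity of the Euclidean ball. We apply it to arbitrary normal vectors, so the representation is not needed.

## 4. Simplification of the proof

Call an affine function $s:R^n\to R$ a *slack* if

$$s\ge0\ \text{ on } D\quad\text{and}\quad s(\hat x)=1.$$

If a nonconstant affine function $h$ satisfies $h\le0$ on $D$, then $h(\hat x)<0$ because $\hat x\in\operatorname{int}D$. So $h(x)\le0$ is equivalent to $s(x)\ge0$ for the slack $s:=h/h(\hat x)$. In this way every constraint of every $S_k$ has a slack.

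Let $s_j$ be the slack of the $j$th cut. We have $0=s_j(y^j)=(1-\lambda_j)s_j(v^j)+\lambda_j$, and $v^k\in S_k$. Therefore

$$s_j(v^j)<-\lambda_j<0\quad\text{and}\quad s_j(v^k)\ge0\ \text{ for all }k>j. \tag{2}$$

### 4.1. FEASIBILITY AND ACCURACY (POINTS I AND II)

**THEOREM 4.1.** *Suppose that the algorithm is run without* (NSC) *and does not stop. Then $\|y^k-v^k\|\to0$, and $f(v^k)$, $M_k$ and $f(y^k)$ all tend to $f_{\rm opt}$. The sequences $\{v^k\}$ and $\{y^k\}$ have the same accumulation points, and these solve $(P)$.*

*Proof.* Let $D$ contain the closed ball of radius $r>0$ about $\hat x$. A slack is nonnegative on this ball and equals $1$ at its center, so its gradient has norm at most $1/r$. By (2),

$$\lambda_j\le s_j(v^k)-s_j(v^j)\le\|v^k-v^j\|/r\qquad(j<k). \tag{3}$$

For each $\delta>0$, the points $v^j$ with $\lambda_j\ge\delta$ are thus at mutual distance at least $r\delta$. They lie in the compact set $S_1$, so there are only finitely many such $j$. Hence $\lambda_k\to0$ and $\|y^k-v^k\|=\lambda_k\|\hat x-v^k\|\to0$.

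Uniform continuity of $f$ on $S_1$ gives $f(y^k)-f(v^k)\to0$. Since $D\subset S_k$ and every $y^j$ lies in $D$,

$$f(v^k)\le f_{\rm opt}\le M_k\le f(y^k). \tag{4}$$

The assertions follow, because $D$ is closed and $f$ is continuous. □

*Proof of Theorem 2.1(a).* On an infinite run we would have $M_k-f(v^k)\to0$ by Theorem 4.1, and (NSC) would apply. So the algorithm stops. If it stops in (i), then $v^k\in D$ minimizes $f$ over $S_k\supset D$ and is optimal. If it stops in (iii), the output lies in $D$, and (4) gives $M_k-f_{\rm opt}\le M_k-f(v^k)<\varepsilon$. □

**REMARK 4.1.** Theorems 4.1 and 2.1(a) also hold for the cutting plane variant of [8, Section 4.1.1]. There one chooses $i$ with $g_i(v^k)=g(v^k)$ and puts

$$h_k(x):=g(v^k)+\langle\nabla g_i(v^k),x-v^k\rangle,\qquad \lambda_k:=\frac{g(v^k)}{g(v^k)-g(\hat x)},$$

again with $y^k:=(1-\lambda_k)v^k+\lambda_k\hat x$. Convexity gives $h_k\le0$ on $D$ and $y^k\in D$. It also gives $\|\nabla g_i(v)\|\le\max_{\|u\|\le1}g_i(v+u)-g_i(v)$, so the gradients are bounded on $S_1$ by some constant $C$. Inequality (3) is replaced by

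$$|g(\hat x)|\,\lambda_j\le g(v^j)\le h_j(v^j)-h_j(v^k)\le C\|v^k-v^j\|\qquad(j<k),$$

and the rest of the argument is the same.

### 4.2. IRREDUNDANCY (POINT III)

The following lemma is the core of the paper.

**LEMMA 4.1.** *Let $y\in D$, and let $s$ be a slack such that $s(y)=0$ and $-\nabla s$ is an extreme direction of $N_D(y)$. Let $t_1,\dots,t_N$ $(N\ge1)$ be slacks different from $s$. Then there is a point $z$ with $s(z)<0$ and $t_j(z)\ge0$ for all $j$.*

*Proof.* For each $j$ there is $x^j\in D$ with

$$t_j(x^j)>N s(x^j)\ge 0. \tag{5}$$

Otherwise $t_j$ and $Ns-t_j$ would both be nonnegative on $D$. Their sum $Ns$ vanishes at $y$, so both would vanish at $y$, and their negative gradients would lie in $N_D(y)$. Extremality would then make $t_j$ a multiple of $s$, and evaluation at $\hat x$ would give $t_j=s$.

Now put

$$w_j:=\frac1{t_j(x^j)},\qquad W:=\sum_{j=1}^N w_j,\qquad z:=\frac1W\Big(\sum_{j=1}^N w_jx^j+y-\hat x\Big).$$

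The coefficients of the points in $z$ add up to $1$. Hence every slack $t$ satisfies

$$W\,t(z)=\sum_{j=1}^N\frac{t(x^j)}{t_j(x^j)}+t(y)-1.$$

For $t=t_i$, the $i$th fraction equals $1$, while the other fractions and $t(y)$ are nonnegative. So $t_i(z)\ge0$. For $t=s$, each of the $N$ fractions is less than $1/N$ by (5), and $s(y)=0$. So $s(z)<0$. □

*Proof of Theorem 2.1(b).* Let $s:=s_{k_0}$ and $y:=y^{k_0}$. Then $s(y)=0$, and $-\nabla s$ is a positive multiple of $a^{k_0}$. Let $t_1,\dots,t_N$ be the slacks of all the other constraints of $S_k$, including those of $S_1$. By (2), none of them equals $s$: the constraints of $S_{k_0}$ hold at $v^{k_0}$, where $s<0$, and each later cut $j$ fails at $v^j$, where $s\ge0$. Lemma 4.1 gives a point that violates the cut $k_0$ and no other constraint of $S_k$. □

It remains to check that the rule $(E_k)$ supplies an extreme direction.

*Proof of Theorem 2.1(c).* Write $y:=y^k$, $p:=y-\hat x$ and $c^i:=\nabla g_i(y)/\|\nabla g_i(y)\|$ for $i\in L(y)$. Let $\bar c$ solve $(E_k)$. Since $v^k-y$ is a positive multiple of $p$, (1) shows that $\bar c\in N_D(y)$ and

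$$\rho:=\langle\bar c,p\rangle=\min_{i\in L(y)}\langle c^i,p\rangle>0.$$

If $\|u\|<\rho$, then $\langle c^i,u-p\rangle<0$ for all $i\in L(y)$. Thus every active constraint function has negative derivative at $y$ in the direction $u-p$, and $y+\tau(u-p)\in D$ for small $\tau>0$. It follows that $\langle b,u\rangle\le\langle b,p\rangle$ for each $b\in N_D(y)$. Taking the supremum over $u$, we get

$$\rho\|b\|\le\langle b,p\rangle\qquad\text{for all }b\in N_D(y).$$

If $\bar c=b+b'$ with $b,b'\in N_D(y)$, then

$$\rho(\|b\|+\|b'\|)\le\langle\bar c,p\rangle=\rho=\rho\|b+b'\|.$$

So equality holds in the triangle inequality, and $b$ and $b'$ are nonnegative multiples of $\bar c$. □

## 5. Conclusions

We have proved the theorem of Yamada and Tanaka under its original hypotheses, for every choice of extreme directions and in particular for their selection rule. Feasibility and accuracy follow from the estimate (3). Irredundancy follows by evaluating the slacks at the single point $z$ of Lemma 4.1.

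Differentiability is needed only to produce cuts from gradients. The proofs of parts (a) and (b) apply unchanged to any compact convex set $D$ with $\hat x\in\operatorname{int}D$ and any continuous $f$, provided that the normals $a^k$ are supplied. As in [8], irredundancy is asserted for the generated cuts only, and constraints of the initial polytope $S_1$ may become redundant.

## References

1. Brandenberg, R. and Stursberg, P. (2019), Cut Selection for Benders Decomposition, arXiv:1906.05583.
2. Cheney, E.W. and Goldstein, A.A. (1959), Newton's Method for Convex Programming and Tchebycheff Approximation, *Numerische Mathematik* 1, 253–268.
3. Conforti, M. and Wolsey, L.A. (2019), "Facet" Separation with One Linear Program, *Mathematical Programming* 178, 361–380.
4. Kelley, J.E., Jr. (1960), The Cutting-Plane Method for Solving Convex Programs, *Journal of the Society for Industrial and Applied Mathematics* 8, 703–712.
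5. Schrijver, A. (1986), *Theory of Linear and Integer Programming*, John Wiley, Chichester.
6. Serrano, F., Schwarz, R. and Gleixner, A. (2019), On the Relation between the Extended Supporting Hyperplane Algorithm and Kelley's Cutting Plane Algorithm, arXiv:1905.08157.
7. Veinott, A.F., Jr. (1967), The Supporting Hyperplane Method for Unimodal Programming, *Operations Research* 15, 147–152.
8. Yamada, S. and Tanaka, T. (1999), An Outer Approximation Algorithm Guaranteeing Feasibility of Solutions and Approximate Accuracy of Optimality, *Journal of Global Optimization* 14, 267–281.
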